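# On the Flow Cover Facets of the Transportation Problem with Market Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Damcı-Kurt, Dey and Küçükyavuz gave one list of necessary conditions and another of sufficient conditions for a nontrivial flow cover inequality to define a facet for the transportation problem with market choice (TPMC). For complete bipartite graphs in which no single demand exceeds the total supply, we give conditions that are both necessary and sufficient. They follow from a formula for the dimension of the face that allows arbitrary coefficients on the binary variables. They also show that the earlier sufficient conditions need a correction. For arbitrary bipartite graphs we give an exact rank test. It takes polynomial time when the shortfall δ, the amount of demand in the cover that cannot be delivered, is bounded. Without this bound, facet recognition is NP-complete even for complete graphs with two suppliers. On arbitrary graphs it is strongly NP-complete even with unit supplies, and under the Exponential Time Hypothesis the exponent O(δ) of our test cannot be lowered to o(δ).

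## 1 Introduction

An instance of TPMC consists of a bipartite graph $G(V_1\cup V_2,E)$, a capacity $s_i$ for each supplier $i\in V_1$, and a demand $d_j$ for each market $j\in V_2$. Capacities and demands are positive integers. Each market is either served in full ($z_j=0$) or rejected ($z_j=1$), and one minimizes a linear cost over the set $X$ defined by

$$\sum_{i:(i,j)\in E}x_{ij}=d_j(1-z_j)\quad \forall j\in V_2,\tag{1a}$$

$$\sum_{j:(i,j)\in E}x_{ij}\le s_i\quad\forall i\in V_1,\tag{1b}$$

$$x\in\mathbb R_+^{E},\qquad z\in\{0,1\}^{V_2}.\tag{1c}$$

We write $d(A)$ and $s(I)$ for sums over sets, $x(I,J)$ for the total flow from $I$ to $J$, and $\chi_A$ for the incidence vector of $A$. The sets $A\cup\{j\}$ and $A\setminus\{j\}$ are written $A+j$ and $A-j$. Given $I\subseteq V_1$ and $J\subseteq V_2$, let

$$K=V_1\setminus I,\qquad \sigma=s(V_1),\qquad \lambda=d(J)-s(K).$$

Damcı-Kurt, Dey and Küçükyavuz [6] introduced TPMC and proved that, for $\lambda\ge0$, the inequality

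$$x(I,J)+\sum_{j\in J}\min\{\lambda,d_j\}z_j\ge\lambda\tag{2}$$

is valid for $X$. By (1a) it is equivalent to

$$x(K,J)+\sum_{j\in J}(d_j-\lambda)^+z_j\le s(K),\tag{3}$$

which is a flow cover inequality of Padberg, Van Roy and Wolsey [11]. If $\lambda=0$ or $\lambda\ge\max_{j\in J}d_j$, it is implied by the linear relaxation. Whenever we discuss (2), we therefore assume that it is *nontrivial*, meaning that

$$0<\lambda<\max_{j\in J}d_j.\tag{4}$$

Whenever $G$ is complete, we also assume, as in [6], that $d_j\le\sigma$ for all $j$.

Theorem 1 of [6] lists eight necessary conditions for (2) to define a nontrivial facet of $\operatorname{conv}(X)$. It states that three further conditions make them sufficient. The sufficiency argument routes flow between arbitrary supplier–market pairs, so its setting is the complete graph. Later work on TPMC concerns approximation algorithms [1] and cardinality constraints [7], and we know of none that closes the gap between the two lists.

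There are two closely related results for other polytopes. Aardal, Pochet and Wolsey [2] give exact facet conditions for the effective capacity inequalities of capacitated facility location. Chen and Zhu [5] show that deciding whether an arbitrary inequality defines a knapsack facet is $\mathsf D^p$-complete. Neither result settles the question for the family (2).

We close the gap for complete graphs (Theorem 2). To do so, we determine the dimension of every nonempty face defined on such a graph by a valid inequality

$$x(I,J)+\sum_{j\in V_2}\beta_jz_j\ge\beta_0,\qquad I\ne V_1\tag{5}$$

(Theorem 1). Up to (1a), this class also contains the inequalities obtained in [6] by repeated coefficient updates of (2) and of sums of supply constraints. Example 1 shows that the sufficiency statement of [6] fails without a further hypothesis, and Corollary 1 gives a sharp threshold above which closed-form conditions are exact. For arbitrary graphs we give an exact rank test (Theorem 3).

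Section 2 states upper and lower bounds on the complexity of facet recognition. Section 3 proves the polyhedral results. The proofs for Section 2, which use these results, are in the Appendix.

## 2 Complexity

The *recognition problem* asks, given an instance and sets $I,J$ satisfying (4), whether (2) defines a facet of $\operatorname{conv}(X)$. Let $L$ be the input length, and put

$$J^<=\{j\in J:d_j<\lambda\},\qquad J^\ge=J\setminus J^<,\qquad \Delta=\max_{j\in J^<}d_j,$$

with $\Delta=0$ if $J^<=\emptyset$. The *shortfall* $\delta$ is $d(J)$ minus the maximum flow that $V_1$ can deliver to $J$ when markets may be served partially. On a complete graph, $\delta=(d(J)-\sigma)^+=(\lambda-s(I))^+$.

**Proposition 1.** *The recognition problem is NP-complete in each of the following cases.*

1. *$G$ is complete and $|V_1|=2$.*
2. *$G$ is arbitrary and $s_i=1$ for all $i$. In this case the problem is strongly NP-complete and W[1]-hard with parameter $\delta$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be solved in time $f(\delta)L^{o(\delta)}$ for any computable $f$.*

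Thus, unless P = NP, no list of polynomially checkable conditions can be exact, even for complete graphs. The next result identifies the tractable cases.

**Proposition 2.**

1. *For complete $G$, the recognition problem can be solved in time polynomial in $L$ and $\Delta/(s(I)+1)$, and hence in time polynomial in $L$ and $\delta$.*
2. *For arbitrary $G$, it can be solved in time $L^{\min\{\delta,\lambda\}+O(1)}$.*
3. *For complete $G$, the validity of a rational inequality (5) and the dimension of its face can be determined in time polynomial in the input length and $\sigma$.*

By Part 2, recognition is polynomial on every graph when the markets of $J$ can be served together. By (4), it is also polynomial when demands are bounded. In contrast, TPMC itself is strongly NP-hard when all demands equal three [6].

## 3 Strength of the Inequalities

Let $F$ be the face defined by the inequality under discussion. We call the points of $X$ *solutions*, and those of $F\cap X$ *tight*. For fixed $z$, system (1) is a transportation problem, so the vertices of $\operatorname{conv}(X)$ are integral.

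Suppose that the solution $y=(x,z)$ serves exactly the markets in $A$. For $B\subseteq A$, let $y|_B$ be the solution obtained by rejecting the markets outside $B$ and deleting their flow. Then

$$y=y|_B+\sum_{j\in A\setminus B}\bigl(y|_{B+j}-y|_B\bigr).\tag{6}$$

Taking $B=\emptyset$ shows that $\dim\operatorname{conv}(X)$ is a sum over the markets. A market $j$ with neighbor set $N(j)$ contributes $0$, $1$ or $|N(j)|$, according as $s(N(j))$ is less than, equal to or greater than $d_j$.

### 3.1 A Dimension Formula for Complete Graphs

Let $G$ be complete, and let (5) be valid with $F\neq\emptyset$. A set $A\subseteq V_2$ can be served if and only if $d(A)\le\sigma$. Put $p_A=d(A\cap J)$. The minimum of $x(I,J)$ over the solutions serving exactly $A$ is $(p_A-s(K))^+$. Accordingly, we call $A$ *tight* if

$$d(A)\le\sigma\quad\text{and}\quad(p_A-s(K))^++\beta(V_2\setminus A)=\beta_0.$$

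We send unused supply to an artificial market $0\notin J$ with demand $d_0=\sigma-d(A)$. Let $\hat A=A+0$ if $d_0>0$, and $\hat A=A$ otherwise. Define three subsets of $\hat A$ as follows.

| Case | $A_K$ | $A_I$ | $A_*=A_K\cap A_I$ |
|---|---|---|---|
| $p_A>s(K)$ | $A\cap J$ | $\hat A$ | $A\cap J$ |
| $p_A=s(K)$ | $A\cap J$ | $\hat A\setminus J$ | $\emptyset$ |
| $p_A<s(K)$ | $\hat A$ | $\hat A\setminus J$ | $\hat A\setminus J$ |

Let $V^\circ=\{0\}\cup\{j\in V_2:d_j<\sigma\}$. Let $H_K$ be the graph on $V^\circ$ in which two nodes are adjacent if both belong to $A_K$ for some tight $A$. Define $H_I$ and $H_*$ in the same way. Denote their numbers of components by $c_K,c_I,c_*$, and let $\mathcal C$ be the set of components of $H_*$ that do not contain $0$. Finally, put

$$t^A_j=\begin{cases}d_j\,(p_A-s(K))^+/p_A,& j\in A\cap J,\\ d_j\min\{1,\ s(I)/(\sigma-p_A)\},& j\in\hat A\setminus J,\\ 0,&j\notin\hat A,\end{cases}$$

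$$h_C(A)=\sum_{j\in C}t^A_j,\qquad v(A)=\bigl(\chi_A,(h_C(A))_{C\in\mathcal C}\bigr).$$

**Theorem 1.** *Let $G$ be complete with $d_j\le\sigma$ for all $j$, and let (5) be valid with nonempty face $F$. If $I\ne\emptyset$, then the codimension of $F$ in $\operatorname{conv}(X)$ is*

$$(|K|-1)(c_K-1)+(|I|-1)(c_I-1)+\Bigl(|V_2|+|\mathcal C|-\dim\operatorname{aff}\{v(A):A\text{ tight}\}\Bigr).\tag{7}$$

*If $I=\emptyset$, then the codimension is*

$$(|K|-1)(c_K-1)+\Bigl(|V_2|-\dim\operatorname{aff}\{\chi_A:A\text{ tight}\}\Bigr).\tag{8}$$

*Proof.* Suppose that $I\neq\emptyset$, and let $x_{i0}$ be the unused supply of $i$. A solution serving exactly $A$ is tight if and only if $A$ is tight, $K$ ships only to $A_K$, and $I$ ships only to $A_I$.

For tight $A$, define a flow $x^A$ by giving each $j\in\hat A$ the amount $t^A_j$ from $I$ and the amount $d_j-t^A_j$ from $K$. Within each group, divide these amounts in proportion to the capacities. Since $\sum_jt^A_j=s(I)$, this flow is feasible. It is positive exactly on $(K\times A_K)\cup(I\times A_I)$.

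*Step 1: coordinates.* Fix $k_0\in K$ and $i_0\in I$. For $j\in V^\circ$, put $t_j=x(I,\{j\})$ and

$$u_{ij}=x_{ij}-\frac{s_i}{s(K)}x(K,\{j\})\quad(i\in K-k_0),\qquad u_{ij}=x_{ij}-\frac{s_i}{s(I)}t_j\quad(i\in I-i_0).$$

A market $j\notin V^\circ$ satisfies $x_{ij}=s_i(1-z_j)$ for all $i$. Together with (1a), this shows that $(x,z)$ and $(u,t,z)$ are affine functions of each other on $X$.

Redistributing the flow into each market within $K$ and within $I$, in proportion to the capacities, preserves feasibility and tightness. It maps $(u,t,z)$ to $(0,t,z)$. Hence

$$\dim F=\dim\operatorname{span}\{u\}+\dim\operatorname{aff}\{(t,z)\},$$

where both sets range over the tight solutions.

Let $W_K\subseteq\mathbb R^{V^\circ}$ be the span of the differences of unit vectors $e_j-e_{j'}$ over the edges $jj'$ of $H_K$. It consists of the vectors with zero sum on each component, so its dimension is $|V^\circ|-c_K$. Define $W_I$ and $W_*$ in the same way. A market outside $V^\circ$ can only be served alone, and then $u=0$ and $t=0$. For every other solution, $\hat A\subseteq V^\circ$.

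*Step 2: the span of $u$.* For $i\in K-k_0$, the row $(u_{ij})_j$ has zero sum and is supported on $A_K$, so it belongs to $W_K$. Conversely, let $j,j'\in A_K$ be distinct. Starting from $x^A$, add a small $\epsilon>0$ on $(i,j)$ and $(k_0,j')$, and subtract it on $(i,j')$ and $(k_0,j)$. The result is tight. Its row $i$ is $\epsilon(e_j-e_{j'})$ and its other rows vanish. The same argument applies to $I$. Therefore

$$\dim\operatorname{span}\{u\}=(|K|-1)(|V^\circ|-c_K)+(|I|-1)(|V^\circ|-c_I).$$

*Step 3: the affine hull of $(t,z)$.* For a tight solution serving $A$, the vector $(t_j-t^A_j)_{j\in V^\circ}$ has zero sum and is supported on $A_*$. Thus it lies in $W_*$. Conversely, the exchange of Step 2, with suppliers $i_0,k_0$ and markets $j,j'\in A_*$, shows that every vector of $W_*\times\{0\}$ is a direction of $\operatorname{aff}\{(t,z)\}$.

Taking the quotient by these directions replaces $t$ by its sums over the components of $H_*$. For $C\in\mathcal C$ this sum is $h_C(A)$. The sum over the component of $0$ is an affine function of the other sums and of $z$, because

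$$\sum_{j\in V^\circ}t_j+s(I)\sum_{j\in V_2\setminus V^\circ}(1-z_j)=s(I).$$

Hence $\dim\operatorname{aff}\{(t,z)\}=|V^\circ|-c_*+\dim\operatorname{aff}\{v(A)\}$.

Now subtract the dimensions in Steps 2 and 3 from $\dim\operatorname{conv}(X)=|V_2|+(|V_1|-1)(|V^\circ|-1)$. Since $c_*=|\mathcal C|+1$, this gives (7). If $I=\emptyset$, omit $t$ and the rows indexed by $I$. Steps 1 and 2 then give (8). ∎

### 3.2 Exact Facet Conditions for Complete Graphs

We return to (2). Fix a market $\ell\in J$ of largest demand. By (4), we have $\ell\in J^\ge$ and $d(J-\ell)<s(K)$. In particular, $K\neq\emptyset$. The following lemma holds on every graph.

**Lemma 1.** *Let $R$ be the set of markets of $J$ rejected by a solution. The solution is tight for (2) if and only if one of the following holds:*

1. *$R=\{l\}$ with $l\in J^\ge$, and $x(I,J)=0$;*
2. *$R\subseteq J^<$ and $x(K,J)=s(K)$. In this case $d(R)\le\lambda$.*

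*Proof.* If $R$ meets $J^\ge$, one term of (2) already equals $\lambda$, so equality requires all other terms to vanish. Otherwise, equality in (3) reads $x(K,J)=s(K)$, and equality in (2) gives $d(R)=\lambda-x(I,J)$. ∎

Define

$$\mu=\sigma-d(J-\ell),\qquad \mathcal R=\{R\subseteq J^<:\ \lambda-s(I)\le d(R)\le\lambda\}.$$

**Theorem 2.** *Let $G$ be complete with $d_j\le\sigma$ for all $j$, and suppose that (4) holds.*

*(a) If $|J|=1$, then (2) defines a facet of $\operatorname{conv}(X)$ if and only if $|K|=1$ and $d_\ell<\sigma$.*

*(b) If $|J|\ge2$ and $I=\emptyset$, then (2) defines a facet if and only if $d_r\le\mu$ for all $r\in V_2\setminus J$ and the vectors $\chi_R$, $R\in\mathcal R$, span $\mathbb R^{J^<}$ linearly.*

*(c) If $|J|\ge2$ and $I\ne\emptyset$, then (2) defines a facet if and only if all of the following hold:*

1. *$d_r<\mu$ for all $r\in V_2\setminus J$.*
2. *$\mathcal R$ contains $|J^<|+1$ sets with affinely independent incidence vectors.*
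3. *For every $j\in J^<$ there is $R\in\mathcal R$ with $j\notin R$ and $d(R)<\lambda$.*
4. *If $|I|\ge2$, there is $R\in\mathcal R$ with $\lambda-s(I)<d(R)<\lambda$.*

*Proof.* For $A\subseteq V_2$ write $R=J\setminus A$, so that $p_A-s(K)=\lambda-d(R)$. By Lemma 1, $A$ is tight if and only if $R$ belongs to $\mathcal R$ or is a singleton of $J^\ge$, and

$$d(A\setminus J)\le s(I)-\lambda+d(R).\tag{9}$$

For these sets $R$, the right side of (9) lies between $0$ and $\mu$. It equals $\mu$ exactly when $R=\{l\}$ with $d_l=d_\ell$.

**(a)** Here $I\ne\emptyset$, because $s(K)<d_\ell\le\sigma$. If $d_\ell=\sigma$, then every solution is tight and $F$ is not a facet. Suppose that $d_\ell<\sigma$. Every set that can be served is tight. The singletons join every market of $V^\circ$ other than $\ell$ to $0$ in all three graphs. The node $\ell$ is isolated in $H_K$ and $H_*$, and adjacent to $0$ in $H_I$. Moreover, $h_{\{\ell\}}=\lambda(1-z_\ell)$. Thus (7) equals $(|K|-1)+0+1=|K|$.

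**(b)** If $d_r>\mu$ for some $r\notin J$, then $z_r=1$ is an equation on the tight sets that is independent of (2). So (8) is at least two.

Suppose that $d_r\le\mu$ for all $r\in V_2\setminus J$. The tight sets $J-\ell$ and $J-\ell+r$ show that no equation on the tight sets involves $z_r$. The rejection vectors on $J$ are $\chi_R$ for $R\in\mathcal R$ and $e_l$ for $l\in J^\ge$. They lie in a hyperplane that misses the origin. Hence the last term of (8) is at least one, and it equals one if and only if these vectors span $\mathbb R^J$ linearly. This is equivalent to the stated spanning condition.

It remains to show that $H_K$ is then connected. Since $s(K)=\sigma$, we always have $A_K=\hat A$. The tight set $J-\ell$ is nonempty and joins its members to $0$. The tight set $J-\ell+r$ joins $r$ to them. By the spanning condition and $|J|\geq2$, some tight set $A$ contains $\ell$. If $\ell\in V^\circ$, then $\hat A$ contains another node, since its total demand is $\sigma$.

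**(c)** We first note that condition 2 implies $\ell\in V^\circ$, and hence $J\subseteq V^\circ$. Indeed, if $d_\ell=\sigma$, then $\lambda-s(I)=d(J-\ell)$. The only possible member of $\mathcal R$ is then the nonempty set $J-\ell$, so condition 2 fails.

Each component of $H_*$ is contained in $J$ or disjoint from it. At least one is contained in $J$, because $\emptyset\ne J-\ell\subseteq V^\circ$. Evaluating (2) at $x^A$ gives an equation satisfied by all $v(A)$, of the form

$$\sum_{C\in\mathcal C:\,C\subseteq J}h_C=\text{an affine function of }z.\tag{10}$$

By Theorem 1, $F$ is a facet if and only if the first two terms of (7) vanish and every affine equation satisfied by the $v(A)$ is a multiple of (10).

*Necessity.* Suppose that condition 2 fails. Then there is a nonzero pair $(b,b_0)$ with $b(R)=b_0$ for all $R\in\mathcal R$. Every tight set satisfies

$$\sum_{j\in J^<}b_jz_j+b_0\sum_{l\in J^\ge}z_l=b_0,$$

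which is not a multiple of (10). We may therefore assume condition 2.

Suppose that condition 1 fails for $r$. If $d_r>\mu$, then $z_r=1$ on $F$. If $d_r=\mu$, then $r\in V^\circ$, and by (9) every tight set containing $r$ has $A_I=A_*=\{r\}$. Thus $\{r\}\in\mathcal C$ and $h_{\{r\}}=s(I)(1-z_r)$. Neither equation is a multiple of (10).

Suppose that condition 3 fails for $j$. Every tight set containing $j$ then has $p_A\le s(K)$. Hence $\{j\}\in\mathcal C$ and $h_{\{j\}}=0$. This is not a multiple of (10), which also involves the component of $\ell$.

Suppose that condition 4 fails. A tight set with $p_A>s(K)$ then has $d(R)=\lambda-s(I)$, so $\hat A\subseteq J$. For every other tight set, $A_I$ is disjoint from $J$. Thus $H_I$ is disconnected. Since $|I|\ge2$, the second term of (7) is positive.

*Sufficiency.* Some $R_0\in\mathcal R$ has $d(R_0)<\lambda$. This follows from condition 3 if $J^<\ne\emptyset$, and from condition 2 otherwise. The tight set $J\setminus R_0$ joins all of $J^\ge$ in $H_*$, and condition 3 joins each $j\in J^<$ to $\ell$. By condition 1, the tight set $J-\ell+r$ joins each $r\in V_2\setminus J$ to $0$ in $H_*$. Therefore $\mathcal C=\{J\}$.

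Both $H_K$ and $H_I$ contain $H_*$. The tight set $J-\ell$ joins $J$ to $0$ in $H_K$. If $|I|\ge2$, the tight set $J\setminus R$, with $R$ from condition 4, does so in $H_I$. Hence the first two terms of (7) vanish.

By condition 2, the incidence vectors of the sets $J\setminus R$, $R\in\mathcal R$, have affine dimension $|J^<|$. Each set $J-l$ with $l\in J^\ge$ adds one dimension, as does each set $J-\ell+r$ with $r\in V_2\setminus J$. Together with (10), this gives $\dim\operatorname{aff}\{v(A)\}=|V_2|$. Thus (7) equals one. ∎

The conditions in (c) take a closed form when $J$ can be served or $s(I)$ is not too small.

**Corollary 1.** *In the setting of Theorem 2(c), suppose that $\sigma\ge d(J)$ or $s(I)\ge2\Delta-1$. Then (2) defines a facet if and only if:*

- *(i) $d_r<\mu$ for all $r\in V_2\setminus J$;*
- *(ii) $\sigma\ge d(J^\ge)+\Delta$;*
- *(iii) if $\sigma=d(J)$ and $J^<=\emptyset$, then $|I|=1$.*

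*Proof.* Statement (i) is condition 1. Statement (ii) is equivalent to $d(J^<)-\Delta\ge\lambda-s(I)$.

*Necessity.* Condition 2 gives a member of $\mathcal R$ that avoids a largest market of $J^<$, or gives $\emptyset\in\mathcal R$ if $J^<=\emptyset$. This implies (ii). Condition 4 implies (iii).

*Sufficiency.* If $\sigma\ge d(J)$, then $\mathcal R$ contains the empty set and all singletons of $J^<$. This gives conditions 2 and 3. For condition 4, use the empty set if $\sigma>d(J)$. Otherwise use a singleton, which exists by (iii).

Now let $\sigma<d(J)$, so that $J^<\neq\emptyset$ by (ii). For each $j\in J^<$, statement (ii) gives a minimal set $R_j\subseteq J^<-j$ with $d(R_j)\ge\lambda-s(I)$. By minimality, $d(R_j)\le\lambda-s(I)+\Delta-1$. Since $s(I)\ge2\Delta-1$, both $R_j$ and $R_j+j$ belong to $\mathcal R$. This gives conditions 2 and 3. If $|I|\ge2$, then $s(I)\ge\max\{2,2\Delta-1\}>\Delta$. The distinct numbers $d(R_j)$ and $d(R_j+j)$ therefore cannot both be endpoints of $[\lambda-s(I),\lambda]$, which gives condition 4. ∎

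Statements (i), (ii) and (iii) are conditions 9, 7 and 8 of [6, Theorem 1]. In the range of Corollary 1, these three alone are necessary and sufficient. The range includes the case $J^<=\emptyset$, which always occurs when demands are equal and which condition 10 of [6] excludes. The threshold $2\Delta-1$ is sharp for every $\Delta\geq2$, as the next example shows.

**Example 1.** For an integer $\Delta\ge2$, take the complete graph with

$$s=(3\Delta+1,\ 2\Delta-2),\qquad d=(\Delta,\Delta,\Delta,3\Delta,1),\qquad I=\{2\},\qquad J=\{1,2,3,4\}.$$

Then $\lambda=3\Delta-1$, $\sigma=5\Delta-1$ and $\mu=2\Delta-1$, so (i)–(iii) hold. However, $\mathcal R$ consists of the two-element subsets of $\{1,2,3\}$. Every tight solution satisfies $z_1+z_2+z_3+2z_4=2$, and (2) does not define a facet.

This instance satisfies all eleven conditions of [6, Theorem 1]. Conditions 3, 7 and 9 follow from (i) and (ii). Condition 4 holds because $2\Delta\le\lambda$. Condition 10 holds with $\hat J=\{1\}$ because $4\Delta>s(K)$. The others are immediate. The sufficiency statement of that theorem therefore needs an additional hypothesis.

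### 3.3 Arbitrary Bipartite Graphs

Let $X'$ consist of the following two kinds of solutions:

- those that reject at most $\delta+1$ markets of $J$ and serve at most one market outside $J$;
- those that serve at most two markets in total.

**Theorem 3.** *Let $G$ be any bipartite graph, and suppose that (4) holds. Then (2) defines a facet of $\operatorname{conv}(X)$ if and only if*

$$\dim\operatorname{aff}(F\cap X')=\dim\operatorname{conv}(X)-1.\tag{11}$$

*Moreover, if some tight solution rejects a market of $J^\ge$, then $\operatorname{aff}(F\cap X')=\operatorname{aff}F$.*

*Proof.* We distinguish two cases.

*Case 1: no tight solution rejects a market of $J^\ge$.* Then $F$ is contained in the proper face given by $z_\ell=0$, so (11) implies that $F$ is a facet. Conversely, if $F$ is a facet, it equals that face. Identity (6) with $B=\{\ell\}$ then gives (11).

*Case 2: some tight solution $y^*$ rejects a market of $J^\ge$.* We may assume that $y^*$ serves no market outside $J$. By Lemma 1, it rejects just one market of $J$ and uses no supply from $I$. It suffices to prove that every vertex $y$ of $F$ lies in $\operatorname{aff}(F\cap X')$.

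Let $y$ serve $A$, and put $B=A\cap J$ and $R=J\setminus A$. All solutions occurring in (6) are tight. If $R$ meets $J^\ge$, they belong to $X'$ and we are done.

Suppose that $R\subseteq J^<$. Then $K$ ships its whole supply to $J$, so each $r\in A\setminus J$ is served from $I$ alone. Hence $y^*+(y|_{B+r}-y|_B)$ is a tight solution in $X'$. Since $y^*\in F\cap X'$, each difference in (6) is a direction of $\operatorname{aff}(F\cap X')$. It remains to treat $y|_B$.

Let $x$ be the integral flow of $y|_B$. Using augmenting paths, extend it to an integral maximum flow $\bar x$ into $J$, where market $j$ may receive at most $d_j$. Augmentation does not decrease the load of any supplier or market. Thus $\bar x$ exhausts $K$ and serves $B$ in full. Let $T_0$ be the set of markets of $R$ that $\bar x$ serves in full. The total unmet demand is $\delta$, so $|R\setminus T_0|\le\delta$.

Orient the edges according to the signs of $\bar x-x$, and decompose this difference into directed cycles and directed paths from $I$ to $R$. Let $g^j$ be the sum of the path flows that end at $j$. For $T\subseteq T_0$, consider the flow

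$$x+\sum_{j\in T}g^j.$$

Its value on each edge, and the load it puts on each supplier, lie between the corresponding values for $x$ and $\bar x$. It serves $B\cup T$ in full and sends nothing to the other markets. By Lemma 1, it defines a tight solution $y^T$. Finally,

$$y|_B=y^\emptyset=y^{T_0}+\sum_{j\in T_0}\bigl(y^{T_0-j}-y^{T_0}\bigr),$$

and every solution on the right belongs to $X'$. ∎

## References

[1] K. Aardal and P. Le Bodic. Approximation algorithms for the transportation problem with market choice and related models. arXiv:1410.1409, 2014.

[2] K. Aardal, Y. Pochet and L. A. Wolsey. Capacitated facility location: valid inequalities and facets. *Mathematics of Operations Research* 20:562–582, 1995.

[3] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243:86–111, 2015.

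[4] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72:1346–1367, 2006.

[5] R. Chen and H. Zhu. The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311, 2022.

[6] P. Damcı-Kurt, S. S. Dey and S. Küçükyavuz. On the transportation problem with market choice. *Discrete Applied Mathematics* 181:54–77, 2015. Statements and numbering are cited from the manuscript version.

[7] P. Damcı-Kurt, S. S. Dey and S. Küçükyavuz. On a cardinality-constrained transportation problem with market choice. arXiv:1412.8723, 2014.

[8] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science* 141:109–131, 1995.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[10] H. Kellerer, R. Mansini, U. Pferschy and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences* 66:349–370, 2003.

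[11] M. W. Padberg, T. J. Van Roy and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research* 33:842–861, 1985.

[12] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

## A Proofs of Section 2

### Proof of Proposition 1

The dimension of $\operatorname{conv}(X)$ is given after (6). A facet is certified by that many affinely independent integral tight solutions, together with one integral solution that is not tight. Hence the problem is in NP.

**Part 1.** We reduce from Exact 3-Cover, which is NP-complete [9]. Given a family of triples in $\{1,\dots,3q\}$, it asks for $q$ pairwise disjoint members. As in [5], auxiliary items of geometrically growing size control the rank of the face.

*Construction.* Let $n=3q+1$, $M=2^n$ and $T=(q+1)M-2$. For a triple $\tau$, put $a_\tau=\sum_{e\in\tau}2^e$. Create the following *light* markets:

- $2q+8$ markets of demand $M$;
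- two markets of demand $M+2^t$ for each $t=0,\dots,n$;
- one market of demand $M+a_\tau$ for each given triple $\tau$.

Let $\lambda$ be their total demand. Let $\mathcal V$ consist of the numbers

$$M,\qquad M+2^t\ \ (0\le t\le n),\qquad 2M+2^{t+1}\ \ (0\le t<n),\qquad 3M+a_\tau\ \ (\tau\text{ a given triple}).$$

Create a *heavy* market of demand $\lambda-v$ for each $v\in\mathcal V$, and one *special* heavy market of demand $\lambda-T$. Every heavy demand exceeds $\lambda/2$. Add a market $\ell$ of demand $\lambda+1$.

Set $J=V_2$, $I=\{1\}$, $s_1=1$ and $s_2=d(J)-\lambda$. Theorem 2(c) applies, and its conditions 1 and 4 are vacuous. The family $\mathcal R$ consists of the sets of light and heavy markets with total demand $\lambda-1$ or $\lambda$. Each of them contains at most one heavy market.

*A facet gives an exact cover.* By condition 2, some member of $\mathcal R$ contains the special market. Its other markets are light and have total demand $T$ or $T-1$, so there are at most $q$ of them.

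Subtract $M$ from each of their demands. The resulting offsets have a sum congruent to $M-2$ or $M-3$ modulo $M$. This sum has at least $3q$ ones in binary. The number of ones is subadditive, and strictly so for two summands that share a one. The offsets $a_\tau$ have three ones, and all other offsets have at most one. The markets must therefore correspond to $q$ pairwise disjoint triples.

*An exact cover gives a facet.* The two pairs of markets with demands

$$\{\lambda-M-1,\ M\}\qquad\text{and}\qquad\{\lambda-M-2,\ M+1\}\tag{12}$$

are disjoint, and each has total demand $\lambda-1$. This gives condition 3.

For condition 2, suppose that $b(R)=b_0$ for all $R\in\mathcal R$. Two sets of light markets with the same total demand $v\in\mathcal V$ have the same $b$-value, because the same heavy market completes both. In particular, all markets of demand $M$ have a common coefficient $\theta$. Likewise, both markets of demand $M+2^t$ have a common coefficient $\theta+\phi_t$.

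The identities

$$2(M+2^t)=(M+2^{t+1})+M,\qquad M+2^n=M+M$$

give $\phi_{t+1}=2\phi_t$ and $\phi_n=\theta$. So $b_j=\gamma d_j$ on all these markets, where $\gamma=\phi_0$. The identity

$$(M+a_\tau)+M+M=\sum_{e\in\tau}(M+2^e)$$

extends this to every light market. The set of all light markets belongs to $\mathcal R$, so $b_0=\gamma\lambda$.

Each heavy market can be completed by light markets to total demand exactly $\lambda$. For the special market, the exact cover provides the completion. Hence $b_j=\gamma d_j$ throughout $J^<$. Either pair in (12) now gives $\gamma(\lambda-1)=\gamma\lambda$. Thus $b=0$ and $b_0=0$, which proves condition 2.

**Part 2.** Deciding whether an $n$-vertex graph $\Gamma_0$ has an independent set of size $\kappa$ is NP-complete [9] and W[1]-hard [8]. Under ETH it has no $f(\kappa)n^{o(\kappa)}$ algorithm [4]. We may assume that $3\le\kappa\le n$.

*Padding.* For each vertex $v$ of $\Gamma_0$, add an independent set $W_v$ of $\kappa-2$ new vertices. Make each of them adjacent to every old or new vertex outside $W_v+v$. This creates no new independent set of size $\kappa$. Every vertex now has a neighbor and lies in an independent set of size $\kappa-1$.

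Let $\Gamma=(U,D)$ consist of four disjoint copies of this graph, and put $k=4\kappa-3$. In a no-instance, $\Gamma$ has no independent set of size $k$. In a yes-instance, it has one of size $k+3$, and every vertex lies in one of size $k+2$. Deleting vertices from these sets gives two properties of yes-instances:

- (P1) For any two edges, some independent set of size $k+1$ is disjoint from both.
- (P2) Every vertex lies in an independent set of size $k+1$ that is disjoint from some edge.

For (P2), take any edge at the deleted vertex.

*Construction.* Let $J=V_2=U\cup D\cup\{\ell\}$, with

$$d_v=\deg(v)+1\quad(v\in U),\qquad d_e=1\quad(e\in D),\qquad d_\ell=|D|+k+1.$$

The suppliers, all of capacity one, are as follows.

| Supplier | Adjacent markets |
|---|---|
| $o$ | all markets |
| $p_j$, for $j\in U\cup D$ | $j$ and $\ell$ |
| $q_{ve}$, for $v\in e\in D$ | $v$ and $e$ |
| $i_e$, for $e\in D$ | $e$ |

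Let $I=\{i_e:e\in D\}$. Then $\lambda=|D|+k$, so (4) holds and $J^\ge=\{\ell\}$. All numbers are polynomially bounded.

Say that $v\in U$ is served *normally* if it is supplied by $p_v$ and by all $q_{ve}$ with $e\ni v$. Serve each vertex normally, serve each edge $e$ from $i_e$, and send the supply of $o$ and of all $p_e$ to $\ell$. Only $k$ units of demand remain unmet, so $\delta\le k=4\kappa-3$. It therefore suffices to prove that (2) defines a facet exactly in the yes-instances.

*No-instances.* Suppose that a tight solution serves $\ell$, and let $R\subseteq U$ be its set of rejected vertices. By Lemma 1, it exhausts $K$. If both ends of an edge $e=uv$ were in $R$, then $q_{ue}$ and $q_{ve}$ would send two units to $e$. So $R$ is independent.

Each served vertex needs at least one unit from the $1+|U|+|D|$ neighbors of $\ell$. Therefore

$$d_\ell+|U|-|R|\le1+|U|+|D|,$$

which gives $|R|\ge k$, a contradiction. Hence every tight solution rejects $\ell$ and no other market, so $z$ is constant on $F$. At least two markets can each be served alone, so $F$ has codimension at least two.

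*Yes-instances.* The solution that rejects every market is not tight, so $F$ is a proper face. Let $a^\top x+b^\top z=c$ hold on $F$. We show that this equation is a linear combination of (1a) and the equality form of (2). Using (1a), we may assume that $a_{o,j}=0$ for all $j$.

First reject $\ell$, serve all vertices normally, and serve each edge $e$ from $p_e$. This solution is tight and leaves $o$ idle. Replacing any one supplier by $o$ preserves tightness, so $a_{p_j,j}=a_{q_{ve},v}=0$. Replacing $q_{ve}$ by $o$ at $v$, and $p_e$ by $q_{ve}$ at $e$, then gives $a_{q_{ve},e}=0$.

Next let $R$ be an independent set of size $k$ or $k+1$, and let $Y$ be a set of $|R|-k$ edges disjoint from $R$. Define a solution $S(R,Y)$ that rejects exactly $R$:

- each vertex outside $R$ is served normally;
- an edge $e$ with an end $v\in R$ is served by $q_{ve}$;
- an edge $e\in Y$ is served by $p_e$, and each remaining edge $e$ by $i_e$;
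- $\ell$ is served by $o$, by the $p_v$ with $v\in R$, and by the $p_e$ with $e\notin Y$.

Market $\ell$ receives $1+|R|+|D|-|Y|=d_\ell$ units, and $K$ is exhausted. So $S(R,Y)$ is tight.

By (P1), each $p_j$ serves $j$ in one of these solutions. Exchanging $p_j$ with $o$ gives $a_{p_j,\ell}=0$. For two edges $e,e'$, take $R$ from (P1) and compare $S(R,\{e\})$ with $S(R,\{e'\})$. This shows that all coefficients $a_{i_e,e}$ are equal. After subtracting a multiple of (2), we have $a=0$.

By (P1), each edge $e$ is served by $i_e$ in some $S(R,\emptyset)$. Rejecting $e$ in that solution preserves tightness, so $b_e=0$. For a vertex $v$, take $R$ and $e$ from (P2). Comparing $S(R,\{e\})$ with $S(R-v,\emptyset)$ gives $b_v=0$. These solutions serve $\ell$, so $c=0$. The solution that rejects only $\ell$ then gives $b_\ell=0$. Hence $F$ is a facet. ∎

### Proof of Proposition 2

**Part 1.** We combine the interval trimming of Kellerer et al. [10] with pruning to a greedy basis, as in the rank-based method of [3]. By the affine hull of a family of sets we mean that of their incidence vectors.

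Fix $S\subseteq J^<$ and an integer $\omega\ge1$. Call a set of $\omega$ consecutive integers a *window*. We process the markets of $S$ one at a time and maintain a family $\mathcal B$ of subsets of the processed markets, starting from $\{\emptyset\}$. The invariant is that, for every window $Q$, the members of $\mathcal B$ with total demand in $Q$ have the same affine hull as all subsets of the processed markets with total demand in $Q$.

To process $j$, add $B+j$ to the family for every $B\in\mathcal B$. The old invariant, applied to $Q$ and to its translate by $-d_j$, gives the new invariant for $Q$.

To prune, partition the integers into blocks of length $\omega$. In each block, sort the members of $\mathcal B$ by total demand. Keep a member if it lies outside the affine hull of its predecessors in the block, or outside that of its successors. At most $2(|S|+1)$ members survive in each block. The affine hull of every initial segment and every final segment is preserved. A window meets each block in such a segment, so the invariant is preserved.

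At most $|S|\Delta/\omega+1$ blocks are occupied. The procedure therefore takes time polynomial in $L$ and $\Delta/\omega$. We apply it to the conditions of Theorem 2 as follows:

- For (b) and condition 2, take $S=J^<$ and the window $[\lambda-s(I),\lambda]$, and compute the rank.
- For condition 3, take $S=J^<-j$ and the window $[\lambda-s(I),\lambda-1]$, and test whether the family is nonempty.
- For condition 4, where $s(I)\ge2$, take $S=J^<$ and the window $[\lambda-s(I)+1,\lambda-1]$, and test whether the family is nonempty.

In each case $\omega\ge(s(I)+1)/3$. The other conditions are direct comparisons. Finally, $\Delta<\lambda\le\delta+s(I)$ gives $\Delta/(s(I)+1)\le\delta+1$.

**Part 2.** Compute $\delta$ by a maximum flow computation. By Lemma 1, a tight solution rejects at most $\lambda$ markets of $J$. Hence at most $2(|V_2|+1)^{\min\{\delta,\lambda\}+2}$ vectors $z$ need to be considered in $F\cap X'$. For each of them, the tight solutions form a polytope with an explicit linear description. Its affine hull can be computed in polynomial time by linear programming [12]. Combine these affine hulls one at a time by Gaussian elimination, and test (11).

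**Part 3.** Use dynamic programming over the markets, with states $(p,q)=(d(A\cap J),d(A\setminus J))$ satisfying $p+q\le\sigma$. In each state, store the minimum total $\beta$-value of the markets rejected so far, together with an affine basis of the minimizing sets. The minimizers of a state are the extensions of the minimizers of at most two preceding states. Each basis is therefore obtained by merging at most two bases and discarding dependent vectors.

Inequality (5) is valid if and only if $(p-s(K))^+$ plus the stored minimum is at least $\beta_0$ in every reachable final state. The tight sets are the minimizers in the states where equality holds. If there is no such state, the face is empty.

For a given final state, the value $p$ determines the row of the table in Section 3.1, and $p+q$ determines whether $0\in\hat A$. Repeating the dynamic program with one or two markets forced into $A$ thus finds all edges of $H_K$, $H_I$ and $H_*$. Within a final state, $v(A)$ is a linear function of $\chi_A$. The stored bases therefore determine $\operatorname{aff}\{v(A):A\text{ tight}\}$, and Theorem 1 gives the dimension. ∎
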